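\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\hypersetup{colorlinks=true,linkcolor=red,citecolor=blue,urlcolor=blue}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Pol}{\mathscr P_d}
\newcommand{\Cst}{\mathscr C_d}
\newcommand{\hp}{\widehat\psi}
\newcommand{\hta}{\widehat\tau}
\newcommand{\chis}{\chi^\sharp}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
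\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Conditionally Free Entropy and a New Upper Bound\\ for Microstates Free Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We use the Nevanlinna representation of the Boolean self-energy to define an entropy and a Fisher information for bounded self-adjoint tuples in a space with two states, the second of which is tracial. This Fisher information is Voiculescu's when the states coincide, and it is the nonmicrostates Boolean Fisher information for one symmetric Boolean variable. We prove fractional Stam and entropy power inequalities for conditionally free sums. Averaging the entropy over free compressions then gives a new nonmicrostates free entropy $\chis$. It satisfies the linear change of variables formula and the entropy power inequality, and it bounds the microstates entropy of every bounded tuple:
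\[
\chi(X)\le\chis(X).
\]
Equality holds for one variable, and for free Gibbs laws of uniformly convex potentials under standard regularity assumptions. For every large even $d$ we give a $d$-tuple with
\[
\chis(X)-\chi(X)=O\bigl((\log d)^2\bigr),\qquad \chi^*(X)-\chi(X)\ge c\sqrt d .
\]
On these tuples the new bound is strictly better than the Biane--Capitaine--Guionnet bound $\chi\le\chi^*$.
\end{abstract}

\tableofcontents

\section{Introduction}

The entropy of a random vector $X$ in $\R^d$ with density $\varrho$ is $H(X)=-\int\varrho\log\varrho$. Its behavior under addition is governed by the entropy power inequality of Shannon \cite{Shannon} and Stam \cite{Stam}, which was extended to overlapping sums in \cite{ABBN,MB,MG}. Let $\mathcal C$ be a family of nonempty subsets of $[n]=\{1,\dots,n\}$. Nonnegative weights $(\beta_A)_{A\in\mathcal C}$ form a \emph{fractional partition} if $\sum_{A\ni k}\beta_A=1$ for each $k\in[n]$. For independent vectors $X^{(1)},\dots,X^{(n)}$ and $S_A=\sum_{k\in A}X^{(k)}$, the general form of the inequality is
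\[
e^{2H(S_{[n]})/d}\ge\sum_{A\in\mathcal C}\beta_A\,e^{2H(S_A)/d}.
\]

In free probability, Voiculescu gave two definitions of the entropy of a self-adjoint tuple. The microstates entropy $\chi$ measures the volume of its matrix approximations \cite{V2}. The nonmicrostates entropy $\chi^*$ is an integral of the free Fisher information $\Phi^*$ along the free heat flow \cite{V5}. For one variable with law $\mu$, both are equal to
\begin{equation}\label{eq:onevar}
\Sigma(\mu)+\frac34+\frac12\log2\pi,\qquad \Sigma(\mu)=\iint\log|x-x'|\,d\mu(x)\,d\mu(x').
\end{equation}
Free entropy power and monotonicity inequalities were proved in \cite{SV,Sh,ST}. In several variables $\chi$ is hard to estimate. The main general result is the inequality $\chi\le\chi^*$ of Biane, Capitaine and Guionnet \cite{BCG}. Dabrowski \cite{Dab} and Jekel \cite{Jek20} proved equality for free Gibbs laws of regular convex potentials. Recently, tuples with $-\infty<\chi<\chi^*$ were constructed by OpenAI \cite{OAI}; see also Jekel \cite{Jek26}. This raises the problem of finding another general bound for $\chi$, defined from the moments alone, that detects what $\chi^*$ misses.

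In Boolean probability, Pan \cite{Pan1} introduced the entropy $\Gamma(\mu)=\int\log|x|\,d\mu(x)$. For symmetric laws, C\'ebron and Pan \cite{CP} studied its Fisher information $\Psi$, as well as the nonmicrostates quantities
\[
\Psi^*(\mu)=\int x^{-2}\,d\mu(x),\qquad \Gamma^*(\mu)=-\tfrac12\log\Psi^*(\mu).
\]
Pan \cite{Pan2} then obtained a fractional Stam inequality for $\Psi$ and sharp rates in the entropic Boolean central limit theorem. Write $G_\mu$ for the Cauchy transform and $F_\mu=1/G_\mu$. His arguments rest on the additivity of the self-energy $K_\mu(z)=z-F_\mu(z)$ and on its Nevanlinna representation \cite{SW}
\begin{equation}\label{eq:nev}
K_\mu(z)=m_1(\mu)+G_\sigma(z),
\end{equation}
where $\sigma$ is a positive measure whose mass is the variance of $\mu$.

Free and Boolean independence are both special cases of the conditional freeness of Bo\.zejko, Leinert and Speicher \cite{BLS}. One may ask whether their information theories are also special cases of a single theory. We show that \eqref{eq:nev} provides such a theory, and that it leads to a new bound for $\chi$.

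Let $(\mathcal M,\varphi,\psi)$ be a unital $C^*$-algebra with a state $\varphi$ and a tracial state $\psi$. Throughout, a \emph{tuple} is a finite tuple of self-adjoint, hence bounded, elements. If one variable $X$ has law $\mu$ under $\varphi$ and law $\nu$ under $\psi$, let $f_X$ be the density with respect to $\nu$ of the absolutely continuous part of $\sigma$. For a $d$-tuple, Section~\ref{sec:nev} defines $f_X$ in the same way, as a positive $d\times d$ matrix of operators. With $\hp=\Tr_d\otimes\psi$, we define the \emph{conditionally free entropy} and \emph{Fisher information} by
\begin{equation}\label{eq:def}
\Theta(X)=\frac12\,\hp(\log f_X)\in[-\infty,\infty),\qquad \Phi(X)=\hp(f_X^{-1})\in(0,\infty].
\end{equation}
If $\varphi=\psi$, then $\Phi=\Phi^*$ in any number of variables. If $d=1$, $\nu=\delta_0$ and $\mu$ is symmetric, then $\Phi=\Psi^*$ and $\Theta=\Gamma^*$. See Proposition~\ref{prop:ident}.

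\begin{theorem}\label{thm:epi}
Let $X^{(1)},\dots,X^{(n)}$ be conditionally free $d$-tuples in $(\mathcal M,\varphi,\psi)$, and let $(\beta_A)_{A\in\mathcal C}$ be a fractional partition. Let $E$ be the $\psi$-preserving conditional expectation onto the von Neumann algebra of $S_{[n]}$, applied entrywise. Then
\begin{equation}\label{eq:opineq}
f_{S_{[n]}}\ge E\Bigl[\sum_{A\in\mathcal C}\beta_Af_{S_A}\Bigr].
\end{equation}
Consequently,
\begin{equation}\label{eq:epi}
e^{2\Theta(S_{[n]})/d}\ge\sum_{A\in\mathcal C}\beta_A\,e^{2\Theta(S_A)/d},
\qquad
\frac1{\Phi(S_{[n]})}\ge\sum_{A\in\mathcal C}\frac{\beta_A}{\Phi(S_A)}.
\end{equation}
\end{theorem}

The Boolean case of Theorem~\ref{thm:epi} concerns $\Gamma^*$ and $\Psi^*$, so it does not contain the inequality of \cite{Pan2} for $\Psi$. The entropy $\Gamma$ is recovered as an average of $\Gamma^*$ in Remark~\ref{rem:boolean}.

A similar average gives our main object. Suppose that $\varphi=\psi=\tau$. For $0<\alpha\le1$, let $X_\alpha$ be the compression of $X$ by a free projection of trace $\alpha$. We set
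\begin{equation}\label{eq:chisharp}
\chis(X)=\frac d2\log2\pi e+\int_0^1\Theta\bigl(\alpha^{-1/2}X_\alpha\bigr)\,2\alpha\,d\alpha .
\end{equation}
The definition involves no matrix approximation. Its motivation is that $\Theta(X_\alpha)$ bounds the entropy of one column of a random matrix, given the preceding corner.

\begin{theorem}\label{thm:main}
Let $X$ be a $d$-tuple in a tracial von Neumann algebra. Then
\begin{equation}\label{eq:main}
\chi(X)\le\chis(X).
\end{equation}
Moreover, $\chis$ has the following properties.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $\chis(\Lambda X+b)=\chis(X)+\log|\det\Lambda|$ for $\Lambda\in GL_d(\R)$ and $b\in\R^d$.
\item $\chis(X,Y)\le\chis(X)+\chis(Y)$, with equality if the tuples $X$ and $Y$ are free.
\item $\frac d2\log\bigl(2\pi ed/\Phi^*(X)\bigr)\le\chis(X)\le\frac12\log\det\bigl(2\pi e\Cov(X)\bigr)$.
\item $\chis$ is upper semicontinuous under convergence of moments with a uniform norm bound.
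\item For free $d$-tuples and any fractional partition,
$e^{2\chis(S_{[n]})/d}\ge\sum_A\beta_Ae^{2\chis(S_A)/d}$.
\end{enumerate}
\end{theorem}

The bound is exact in the two main cases where $\chi^*$ is known to be exact.

\begin{theorem}\label{thm:equality}
We have $\chis(X)=\chi(X)=\chi^*(X)$ in each of the following cases.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $d=1$.
\item $X$ is the limit in law of matrix models with densities proportional to $e^{-N^2V_N}$. Here the potentials $V_N$ are $C^2$ and unitarily invariant, their Hessians lie between two fixed positive constants, and their gradients are asymptotically approximable by trace polynomials \textup{(}see Section~\ref{sec:convex}\textup{)}.
\end{enumerate}
\end{theorem}

It can also be far more accurate than $\chi^*$.

\begin{theorem}\label{thm:separation}
Let $d=2m\ge128$, let $c_1,\dots,c_m$ be a standard semicircular family, and set
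\[
Y=(c_1\otimes1,\dots,c_m\otimes1,\,1\otimes c_1,\dots,1\otimes c_m).
\]
Let $X=s+Y$, where $s$ is a standard semicircular $d$-tuple free from $Y$. Then
\[
\frac d2\log2\pi e\le\chi(X)\le\chis(X)\le\frac d2\log2\pi e+22(\log d)^2,
\qquad
\chi^*(X)\ge\frac d2\log2\pi e+\frac{\sqrt d}{46}.
\]
In particular, $\chis(X)<\chi^*(X)$ for all large even $d$.
\end{theorem}

Thus $\min(\chi^*,\chis)$ is a strict improvement of the bound in \cite{BCG}. We do not know whether $\chis\le\chi^*$ always holds, or whether $\chis=\chi$ for every Connes-embeddable tuple. Embeddability cannot be dropped from the second question. By (iii), $\chis$ is finite for small semicircular perturbations of the non-embeddable tuples provided by \cite{MIP}.

We now describe the closest earlier work. For one absolutely continuous variable, $\Theta=-\int\log|G_\mu|\,d\mu$. Up to a constant, $-\log|G_\mu|$ is the Lagrangian that Shlyakhtenko and Tao \cite{ST} associated with the minor process. Johnston and Prochno \cite{JP} identified its integral with $\chi(\mu)$ when this is finite. Theorem~\ref{thm:equality}(a) is therefore essentially known, and \eqref{eq:chisharp} extends that integral to several variables. Minors of multimatrix models were used in Jekel's appendix to \cite{ST} to prove the monotonicity of $\chi$. The determinant of the absolutely continuous part of a positive functional appears in Austin's work on the entropy of representations \cite{Austin}. The tuple in Theorem~\ref{thm:separation} is a variant of those in \cite{OAI,Jek26}, and our lower bound for its $\chi^*$ follows their cumulant method.

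\medskip
\noindent\textbf{Organization of the paper.} Section~\ref{sec:prelim} constructs $f_X$, gives variational formulas for $\Theta$ and $\Phi$, and identifies the free and Boolean cases. Section~\ref{sec:epi} proves Theorem~\ref{thm:epi} and properties (i)--(v). Section~\ref{sec:micro} proves \eqref{eq:main} and Theorem~\ref{thm:equality}. Section~\ref{sec:example} proves Theorem~\ref{thm:separation}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Conditional freeness and free entropy}

Unital subalgebras $\mathscr A_k$ of $(\mathcal M,\varphi,\psi)$ are \emph{conditionally free} if
\[
\psi(a_1\cdots a_r)=0,\qquad\varphi(a_1\cdots a_r)=\varphi(a_1)\cdots\varphi(a_r)
\]
whenever $a_l\in\mathscr A_{k_l}$, $\psi(a_l)=0$ and $k_l\ne k_{l+1}$. Tuples are conditionally free if the unital algebras they generate are. Their joint moments are then determined by the marginal ones, and disjoint subfamilies are again conditionally free \cite{BLS}. For $\varphi=\psi$ this is freeness. If $\psi$ vanishes on all nonconstant monomials, it is Boolean independence.

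Let $\Pol=\C\langle x_1,\dots,x_d\rangle$. The free difference quotient $\partial_j:\Pol\to\Pol\otimes\Pol$ is the derivation with $\partial_jx_i=\delta_{ij}1\otimes1$. We use the same symbol for a state and for the law it induces on $\Pol$. For tuples we write $\|X\|_\infty=\max_j\|X_j\|$ and $\|X\|_2^2=\sum_j\|X_j\|_2^2$.

In a tracial space $(M,\tau)$, a \emph{conjugate system} for $X$ consists of elements $\xi_j\in L^2(W^*(X))$ with $\tau(\xi_jq(X))=(\tau\otimes\tau)(\partial_jq)$ for all $q\in\Pol$. We have $\Phi^*(X)=\|\xi\|_2^2$ if it exists, and $\Phi^*(X)=\infty$ otherwise. With $s'$ a standard semicircular tuple free from $X$,
\begin{equation}\label{eq:chistar}
\chi^*(X)=\frac d2\log2\pi e+\frac12\int_0^\infty\Bigl(\frac d{1+t}-\Phi^*(X+\sqrt t\,s')\Bigr)dt .
\end{equation}
Let $\mathrm{Mic}_R(X;l,\varepsilon,N)$ be the set of $d$-tuples of Hermitian $N\times N$ matrices of norm at most $R$ whose normalized trace moments of degree at most $l$ are within $\varepsilon$ of those of $X$. Then $\chi=\sup_R\chi_R$, where
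\[
\chi_R(X)=\inf_{l,\varepsilon}\limsup_{N\to\infty}\Bigl(\frac1{N^2}\log\vol\mathrm{Mic}_R(X;l,\varepsilon,N)+\frac d2\log N\Bigr).
\]
The volume is the one induced by the inner product $\sum_j\Tr(x_jy_j)$.

If $p$ is a projection of trace $\alpha$ free from $X$, then $X_\alpha=pXp$ is regarded as a tuple in $(pMp,\alpha^{-1}\tau)$. We still write $\tau$ for the normalized trace. By \cite[Lecture 14]{NS}, the free cumulants satisfy
\begin{equation}\label{eq:compress}
\kappa_k(X_\alpha)=\alpha^{k-1}\kappa_k(X),
\end{equation}
and free tuples have free compressions. In particular, $\alpha^{-1/2}X_\alpha$ has the same covariance as $X$.

\subsection{Nevanlinna representation in several variables}\label{sec:nev}

Realize a $d$-tuple $X$ on a Hilbert space with a unit vector $\Omega$ implementing $\varphi$. Inner products are linear in the second variable. Let $X_j^\circ$ be the compression of $X_j$ to $\Omega^\perp$, and put
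\[
\eta_j=X_j\Omega-\varphi(X_j)\Omega,\qquad\eta=(\eta_1,\dots,\eta_d)\in(\Omega^\perp)^d .
\]
For $T\in M_d(\Pol)$, define
\begin{equation}\label{eq:sigma}
\sigma_X(T)=\langle\eta,T(X^\circ)\eta\rangle=\sum_{i,j}\langle\eta_i,T_{ij}(X^\circ)\eta_j\rangle .
\end{equation}
Each term is a polynomial in the $\varphi$-moments of $X$, so it does not depend on the realization. On monomials these terms are the Boolean cumulants. For $d=1$, the Schur complement formula gives $K_\mu(z)=m_1(\mu)+\langle\eta,(z-X^\circ)^{-1}\eta\rangle$, so $\sigma_X$ is the measure in \eqref{eq:nev}.

Set $L_j=(\mathrm{id}\otimes\varphi)\partial_j$. For $Q\in\Pol^d$, let $LQ\in M_d(\Pol)$ have entries $(LQ)_{ij}=L_jQ_i$.

\begin{lemma}\label{lem:step}
For every $q\in\Pol$,
\begin{equation}\label{eq:step}
q(X)\Omega-\varphi(q)\Omega=\sum_j(L_jq)(X^\circ)\eta_j .
\end{equation}
Every $P\in M_d(\Pol)$ is of the form $LQ$, and then $\sigma_X(P^*P)=\sum_i\Var_\varphi Q_i(X)$.
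\end{lemma}

\begin{proof}
Identity \eqref{eq:step} holds for $q=1$. The projection of $X_iq(X)\Omega$ onto $\Omega^\perp$ is
\[
\varphi(q)\eta_i+X_i^\circ\bigl(q(X)\Omega-\varphi(q)\Omega\bigr),
\]
while $L_j(x_iq)=\delta_{ij}\varphi(q)+x_iL_jq$. So \eqref{eq:step} follows by induction on the degree. For a monomial $q$, the polynomial $L_j(qx_i)$ is $\delta_{ij}q$ plus terms of lower degree, which proves surjectivity. The last formula follows by taking norms in \eqref{eq:step}.
\end{proof}

Fix $R\ge\|X\|_\infty$, and let $\Cst$ be the universal unital $C^*$-algebra generated by $d$ self-adjoint elements of norm at most $R$. Then $\sigma_X$ extends to a positive functional on $M_d(\Cst)$, and to a normal one on $M_d(\Cst^{**})$. Let $M_X$ be the von Neumann algebra generated by $X$ in the GNS representation of $\psi$. It is identified with $z\Cst^{**}$ for a central projection $z$. Splitting $\sigma_X$ along $z$ gives the Lebesgue decomposition
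\begin{equation}\label{eq:lebesgue}
\sigma_X(T)=\hp\bigl(f_XT(X)\bigr)+\sigma_X^s(T),\qquad\sigma_X^s=\sigma_X\bigl((1-z)\,\cdot\,\bigr)\ge0,
\end{equation}
with $f_X\in L^1(M_d(M_X),\hp)_+$. This is the density used in \eqref{eq:def}. It is maximal in the following sense. For $g\in L^1(M_d(M_X))_+$,
\begin{equation}\label{eq:max}
g\le f_X\iff\hp\bigl(g\,(P^*P)(X)\bigr)\le\sigma_X(P^*P)\quad\text{for all }P\in M_d(\Pol).
\end{equation}
Indeed, the inequality on the right extends to all positive elements of $M_d(\Cst^{**})$, and we may then cut by $z$. In particular, $f_X$ does not depend on $R$.

\subsection{A variational representation}

\begin{lemma}\label{lem:var}
Let $(M,\psi)$ be a tracial von Neumann algebra and $g\in L^1(M_d(M))_+$. Then
\begin{align}
\hp(\log g)&=\inf_B\bigl\{\hp(gB)-\hp(\log B)\bigr\}-d,\label{eq:var1}\\
\hp(g^{-1})&=\sup_P\bigl\{2\re\hp(P)-\hp(gP^*P)\bigr\},\label{eq:var2}
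\end{align}
where $P$ ranges over $M_d(M)$ and $B$ over its positive invertible elements. The functionals $g\mapsto\exp(\hp(\log g)/d)$ and $g\mapsto1/\hp(g^{-1})$ are homogeneous of degree one, increasing and superadditive. They do not decrease under trace-preserving conditional expectations onto subalgebras $M_d(M_0)$.
\end{lemma}

\begin{proof}
If $g$ is bounded and invertible, the multiplicativity of the Fuglede--Kadison determinant \cite{FK} gives
\[
\hp(\log g)+\hp(\log B)=\hp\bigl(\log(B^{1/2}gB^{1/2})\bigr)\le\hp(gB)-d .
\]
For general $g$, apply this to $g'=\min(g,K)+\varepsilon$ and let $K\to\infty$, then $\varepsilon\to0$. Conversely, $B=(g')^{-1}$ satisfies $\hp(gB)\le d+\hp(g)/K$ and $-\hp(\log B)\le\hp(\log(g+\varepsilon))$. This proves \eqref{eq:var1}.

If $\hp(g^{-1})<\infty$, then
\begin{equation}\label{eq:square}
\hp(g^{-1})-2\re\hp(P)+\hp(gP^*P)=\|Pg^{1/2}-g^{-1/2}\|_2^2\ge0 .
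\end{equation}
For any $g$, the choice $P=(g+\varepsilon)^{-1}$ in \eqref{eq:var2} gives at least $\hp((g+\varepsilon)^{-1})$. This proves \eqref{eq:var2}. Optimizing over scalar multiples of $B$ and $P$, we obtain
\[
e^{\hp(\log g)/d}=\frac1d\inf_{\hp(\log B)=0}\hp(gB),\qquad
\frac1{\hp(g^{-1})}=\inf_{\hp(P)=1}\hp(gP^*P).
\]
Both are infima of positive linear functionals of $g$. Replacing $g$ by its conditional expectation amounts to restricting $B$ and $P$ to $M_d(M_0)$. The remaining assertions follow.
\end{proof}

\begin{lemma}\label{lem:var-X}
For every $d$-tuple $X$,
\begin{align}
2\Theta(X)&=\inf_B\bigl\{\sigma_X(B)-\hp(\log B(X))\bigr\}-d,\label{eq:varTheta}\\
\Phi(X)&=\sup_{P\in M_d(\Pol)}\bigl\{2\re\hp(P(X))-\sigma_X(P^*P)\bigr\}.\label{eq:varPhi}
\end{align}
Here $B$ ranges over the positive invertible elements of $M_d(\Cst)$, or only over those of the form $P^*P+\varepsilon$ with $P\in M_d(\Pol)$.
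\end{lemma}

\begin{proof}
In each formula, one inequality follows from Lemma~\ref{lem:var} and $\sigma_X^s\ge0$. For the other, take $B\in M_d(M_X)$ with $\varepsilon\le B\le K$. By Kaplansky's theorem, $zB+\varepsilon(1-z)$ is a strong limit of elements $B_\lambda\in M_d(\Cst)$ with $\varepsilon\le B_\lambda\le K$. Then
\[
\sigma_X(B_\lambda)\to\hp(f_XB)+\varepsilon\sigma_X^s(1),\qquad\hp(\log B_\lambda(X))\to\hp(\log B).
\]
Letting $\varepsilon\to0$ with $B$ fixed proves \eqref{eq:varTheta}. For \eqref{eq:varPhi}, approximate $zP$ by a bounded net of polynomials in the strong$^*$ topology.
\end{proof}

\subsection{Entropy and Fisher information}

\begin{proposition}\label{prop:ident}
If $\varphi=\psi$, then $\Phi(X)=\Phi^*(X)$. If $d=1$, $\nu=\delta_0$ and $\mu$ is symmetric, then $\Phi(X)=\Psi^*(\mu)$ and $\Theta(X)=\Gamma^*(\mu)$.
\end{proposition}

\begin{proof}
By \eqref{eq:varPhi} and Lemma~\ref{lem:step},
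\[
\Phi(X)=\sum_j\sup_{q\in\Pol}\bigl\{2\re(\psi\otimes\varphi)(\partial_jq)-\Var_\varphi q(X)\bigr\}.
\]
Since $\partial_j1=0$, we may replace the variance by $\varphi(q^*q)$. When $\varphi=\psi$, the $j$-th supremum is the squared $L^2$-norm of the functional $(\psi\otimes\psi)\circ\partial_j$. It equals $\|\xi_j\|_2^2$ if $\xi_j$ exists, and is infinite otherwise.

In the Boolean case,
\[
f_X=\sigma(\{0\})=\lim_{y\downarrow0}iyK_\mu(iy)=\lim_{y\downarrow0}\Bigl[\Bigl(\int\frac{d\mu(x)}{x^2+y^2}\Bigr)^{-1}-y^2\Bigr]=\frac1{\Psi^*(\mu)}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:basic}
The entropy $\Theta$ has the following properties.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $\Theta(\Lambda X+b)=\Theta(X)+\log|\det\Lambda|$ for $\Lambda\in GL_d(\R)$ and $b\in\R^d$.
\item $\Theta(X,Y)\le\Theta(X)+\Theta(Y)$.
\item $\frac d2\log(d/\Phi(X))\le\Theta(X)\le\frac12\log\det\Cov_\varphi(X)$.
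\item $\Theta$ is upper semicontinuous in the pair of laws, under a uniform norm bound.
\item If $X$ is centered with identity covariance under $\varphi$, then $\Theta(X)=0$ if and only if $\varphi(x_jq)=(\psi\otimes\varphi)(\partial_jq)$ for all $j$ and $q$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $\sigma_{\Lambda X+b}(B)=\sigma_X(\Lambda^TB(\Lambda x+b)\Lambda)$, and the congruence by $\Lambda$ adds $2\log|\det\Lambda|$ to $\hp(\log B)$. So \eqref{eq:varTheta} gives one inequality in (a), and the inverse map gives the other. For (b), use block diagonal matrices $B_1(x)\oplus B_2(y)$ in \eqref{eq:varTheta}. In (c), the lower bound is Jensen's inequality, and the upper bound follows by restricting \eqref{eq:varTheta} to constant matrices. Part (d) holds because \eqref{eq:varTheta} is an infimum of continuous functions.

In (e) we have $2\Theta(X)\le\hp(f_X)-d\le\sigma_X(1)-d=0$. Equality holds exactly when $f_X=1$ and $\sigma_X^s=0$, that is, when $\sigma_X=\hp$. By Lemma~\ref{lem:step}, this is equivalent to $\varphi(x_jq)=\psi(L_jq)$ for all $j$ and $q$.
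\end{proof}

The equation in (e) characterizes the semicircular family when $\varphi=\psi$, and the Rademacher law when $d=1$ and $\nu=\delta_0$.

\section{A fractional entropy power inequality}\label{sec:epi}

The additivity of the self-energy has the following substitute for conditionally free tuples.

\begin{lemma}\label{lem:cfree}
Let $X$ be a $d$-tuple and $Y$ a tuple that are conditionally free. Let $\eta^X$ and $\eta^Y$ be their vectors from Section~\ref{sec:nev}. For every polynomial $q$ in $(x,y)$,
\begin{equation}\label{eq:orth}
\langle\eta_i^X,q(X^\circ,Y^\circ)\eta_j^Y\rangle=0 .
\end{equation}
If $P$ is a matrix of such polynomials with $d$ columns and $T=P^*P$, then
\begin{equation}\label{eq:dom}
\langle\eta^X,T(X^\circ,Y^\circ)\eta^X\rangle\ge\hp\bigl(f_XT(X,Y)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal H_1,\mathcal H_2$ be the GNS spaces of $X,Y$ for $\varphi$, and $\mathcal K_1,\mathcal K_2$ those for $\psi$. A superscript $\circ$ denotes the complement of the cyclic vector. Given a representation $\pi$ of $\Cst$ on a space $\mathcal V$, put
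\[
\mathcal F(\mathcal V)=\mathcal V\oplus(\mathcal K_2^\circ\otimes\mathcal V)\oplus(\mathcal K_1^\circ\otimes\mathcal K_2^\circ\otimes\mathcal V)\oplus\cdots .
\]
This space is $\mathcal K_2$ tensored with the summands that do not begin with $\mathcal K_2^\circ$, and we let $y$ act on the factor $\mathcal K_2$. Similarly, $\mathcal F(\mathcal V)\ominus\mathcal V$ is $\mathcal K_1$ tensored with the summands that begin with $\mathcal K_2^\circ$. We let $x$ act there on the factor $\mathcal K_1$, and on $\mathcal V$ by $\pi$. Define $\mathcal F'$ by exchanging the roles of $x$ and $y$.

The conditionally free product is realized in \cite{BLS} on
\[
\C\Omega\oplus\mathcal F(\mathcal H_1^\circ)\oplus\mathcal F'(\mathcal H_2^\circ).
\]
Here $X$ acts on $\C\Omega\oplus\mathcal H_1^\circ=\mathcal H_1$ by its GNS representation and on the complement as above, and similarly for $Y$. Hence $(X^\circ,Y^\circ)$ is the direct sum of the representation $\mathcal F(\mathcal H_1^\circ)$, with $\pi(x)=X^\circ|_{\mathcal H_1^\circ}$, and of its counterpart $\mathcal F'(\mathcal H_2^\circ)$. Since $\eta_i^X\in\mathcal H_1^\circ$ and $\eta_j^Y\in\mathcal H_2^\circ$, we obtain \eqref{eq:orth}.

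Every polynomial in $(x,y)$ is a polynomial in $x$ plus a sum of alternating products of $\psi$-centered polynomials, each containing a factor in $y$. Let $\mathcal E$ be the projection onto the first part. Each of the alternating products maps $\mathcal V$ into $\mathcal F(\mathcal V)\ominus\mathcal V$. So the compression of $q$ to $\mathcal V$ is $\pi(\mathcal Eq)$. Taking $\pi$ faithful shows that $\mathcal ET\ge0$ in $M_d(\Cst)$. Taking $\mathcal V=\mathcal H_1^\circ$ and using \eqref{eq:lebesgue} gives
\[
\langle\eta^X,T(X^\circ,Y^\circ)\eta^X\rangle=\sigma_X(\mathcal ET)\ge\hp\bigl(f_X(\mathcal ET)(X)\bigr)=\hp\bigl(f_XT(X,Y)\bigr).
\]
The last equality holds because $X$ and $Y$ are free with respect to $\psi$.
\end{proof}

We can now prove Theorem~\ref{thm:epi}.

\begin{proof}
Write $S=S_{[n]}$, and let $\eta^A=\sum_{k\in A}\eta^{X^{(k)}}$ be the vector of $S_A$. Fix $T=P^*P$ with $P\in M_d(\Pol)$, and set
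\[
t_A=\langle\eta^A,T(S^\circ)\eta^A\rangle .
\]
Apply \eqref{eq:orth} to $X^{(k)}$ and the family of all the other tuples. The cross terms vanish, so $t_A=\sum_{k\in A}t_{\{k\}}$. Since $(\beta_A)$ is a fractional partition,
\[
\sigma_S(T)=t_{[n]}=\sum_A\beta_At_A .
\]
The tuples $S_A$ and $S-S_A$ are conditionally free, so \eqref{eq:dom} gives $t_A\ge\hp(f_{S_A}T(S))$. Therefore
\[
\sigma_S(T)\ge\hp\Bigl(E\Bigl[\sum_A\beta_Af_{S_A}\Bigr]T(S)\Bigr).
\]
Now \eqref{eq:max} yields \eqref{eq:opineq}, and \eqref{eq:epi} follows from the last two assertions of Lemma~\ref{lem:var}.
\end{proof}

\begin{corollary}\label{cor:add}
If $X$ and $Y$ are conditionally free, then $\Theta(X,Y)=\Theta(X)+\Theta(Y)$. For conditionally free, identically distributed tuples, $\Theta(n^{-1/2}S_{[n]})$ is nondecreasing in $n$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:cfree} and \eqref{eq:max} give $f_{(X,Y)}\ge f_X\oplus f_Y$. Together with Proposition~\ref{prop:basic}(b), this proves additivity. For the second claim, apply \eqref{eq:epi} to the subsets of size $n-1$ with weights $1/(n-1)$, and use Proposition~\ref{prop:basic}(a).
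\end{proof}

We next prove properties (i)--(v) in Theorem~\ref{thm:main}.

\begin{proof}
By Proposition~\ref{prop:basic}(c,d) and \eqref{eq:compress}, the function $\alpha\mapsto\Theta(\alpha^{-1/2}X_\alpha)$ is upper semicontinuous and at most $\frac12\log\det\Cov(X)$. So \eqref{eq:chisharp} is well defined in $[-\infty,\infty)$, and the upper bound in (iii) holds. The lower bound follows from Propositions~\ref{prop:ident} and~\ref{prop:basic}(c), since $\Phi^*(\alpha^{-1/2}X_\alpha)\le\Phi^*(X)$ by \cite[Theorem 2.4]{ST}.

Compression is linear and preserves freeness. Hence (i) and (ii) follow by integrating Proposition~\ref{prop:basic}(a,b) and Corollary~\ref{cor:add}. Property (iv) follows from Proposition~\ref{prop:basic}(d) and Fatou's lemma. For (v), apply \eqref{eq:epi} at each $\alpha$, and use that the geometric mean $u\mapsto\exp\int_0^1\log u(\alpha)\,2\alpha\,d\alpha$ is homogeneous and superadditive.
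\end{proof}

\section{Comparison with microstates entropy}\label{sec:micro}

\subsection{Columns of invariant random matrices}

Let $X^{(N)}$ be a random $d$-tuple of Hermitian $N\times N$ matrices, and write $\tr_N=N^{-1}\Tr$. Denote its upper left $k\times k$ corner by
\[
Y_k=\begin{pmatrix}Y_{k-1}&a_k\\a_k^*&b_k\end{pmatrix},\qquad a_k\in(\C^{k-1})^d,\quad b_k\in\R^d .
\]
The key observation is that, for the vector $\Omega=e_k$, we have $Y_k^\circ=Y_{k-1}$ and $\eta=a_k$. To evaluate an element of $M_d(\Cst)$ at an arbitrary tuple of matrices, we first truncate each matrix to $[-R,R]$ by functional calculus.

\begin{lemma}\label{lem:columns}
Assume that the law of $X^{(N)}$ is invariant under simultaneous unitary conjugation, and that its normalized trace moments converge in probability to those of $X$. Assume also that $\|X^{(N)}\|_\infty\le R$ with probability tending to one, and that every moment of $\|X^{(N)}\|_\infty$ is bounded in $N$. Let $k/N\to\alpha\in(0,1]$. For $q\in\Pol$ and $T\in M_d(\Cst)$, the following limits hold in $L^1$:
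\begin{align*}
\tr_kq(Y_k)&\to\tau(q(X_\alpha)),&\langle e_k,q(Y_k)e_k\rangle&\to\tau(q(X_\alpha)),\\
\tfrac1{k-1}\Tr T(Y_{k-1})&\to\hta(T(X_\alpha)),&\langle a_k,T(Y_{k-1})a_k\rangle&\to\sigma_{X_\alpha}(T).
\end{align*}
\end{lemma}

\begin{proof}
By the moment bound, it suffices to prove convergence in probability. The first limit is the asymptotic freeness of $X^{(N)}$ and a deterministic projection \cite{V91}. Since $Y_k$ is unitarily invariant, $e_k$ may be replaced by an independent uniform unit vector $v$. Conditionally on $Y_k$, the variable $\langle v,q(Y_k)v\rangle$ has mean $\tr_kq(Y_k)$ and variance at most $\|q(Y_k)\|^2/k$. This gives the second limit. For polynomial $T$, the other two follow, because \eqref{eq:sigma} is a polynomial in the moments of the vector state. The general case follows by norm approximation.
\end{proof}

Suppose that $X^{(N)}$ has a density. Compute the entropy $H(X^{(N)})$ with respect to $\vol$, and the entropies of entries with respect to their real and imaginary parts. For $k\ge2$, define $u_N(k)$ by
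\[
H(a_k\mid Y_{k-1},b_k)=(k-1)\Bigl(d\log\frac{\pi e}N+u_N(k)\Bigr),
\]
and put $u_N(1)=0$. Each off-diagonal entry contributes a factor $2$ to $\vol$. The chain rule therefore gives
\begin{equation}\label{eq:chain}
\begin{aligned}
\frac{H(X^{(N)})}{N^2}+\frac d2\log N={}&\frac d2\log2\pi e+\frac1N\sum_{k=1}^N\frac{k-1}N\,u_N(k)\\
&+\frac1{N^2}\sum_{k=1}^NH(b_k\mid Y_{k-1})+O\Bigl(\frac{\log N}N\Bigr).
\end{aligned}
\end{equation}

\subsection{The upper bound}

We complete the proof of Theorem~\ref{thm:main} by establishing \eqref{eq:main}.

\begin{proof}
Fix $R\ge\|X\|_\infty$ with $\chi_R(X)>-\infty$. Choose $N=N_l\to\infty$ such that
\[
\frac1{N^2}\log\vol\mathrm{Mic}_R(X;l,1/l,N)+\frac d2\log N\ge\chi_R(X)-\frac1l .
\]
Let $X^{(N)}$ be uniformly distributed on this set. Then $H(X^{(N)})$ is the logarithm of its volume, and Lemma~\ref{lem:columns} applies along the sequence $N_l$. Also $H(b_k\mid Y_{k-1})\le d\log2R$.

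Let $B\in M_d(\Cst)$ be positive and invertible. Compare the conditional law of $a_k$ with the complex Gaussian density proportional to $\exp(-N\langle a,B(Y_{k-1})a\rangle)$. The nonnegativity of relative entropy gives
\begin{equation}\label{eq:upper}
u_N(k)\le\frac N{k-1}\,\E\langle a_k,B(Y_{k-1})a_k\rangle-\frac1{k-1}\,\E\Tr\log B(Y_{k-1})-d .
\end{equation}
For $k=\lceil\alpha N\rceil$, Lemma~\ref{lem:columns} shows that the right side tends to
\[
\alpha^{-1}\sigma_{X_\alpha}(B)-\hta(\log B(X_\alpha))-d .
\]
Replace $B$ by $\alpha B$ and take the infimum. By \eqref{eq:varTheta},
\[
\limsup_Nu_N(\lceil\alpha N\rceil)\le2\Theta(X_\alpha)-d\log\alpha=2\Theta(\alpha^{-1/2}X_\alpha).
\]
By permutation invariance, $\E\|a_k\|^2\le dR^2(k-1)/(N-1)$. So \eqref{eq:upper} with $B=1$ gives the uniform bound $u_N(k)\le2dR^2$. We may therefore apply Fatou's lemma to the first sum in \eqref{eq:chain}, viewed as an integral over $\alpha\in(0,1]$. This yields $\chi_R(X)\le\chis(X)$.
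\end{proof}

\subsection{One variable}

We now turn to Theorem~\ref{thm:equality}(a).

\begin{proof}
Let $\mu_\alpha$ be the law of $X_\alpha$. In view of \eqref{eq:main}, \eqref{eq:onevar} and $\int_0^1\alpha\log\alpha\,d\alpha=-1/4$, it suffices to show that
\begin{equation}\label{eq:goal}
\int_0^1\Theta(X_\alpha)\,2\alpha\,d\alpha\le\Sigma(\mu).
\end{equation}
Let $X^{(N)}$ be Haar conjugates of uniformly bounded diagonal matrices whose spectral laws tend to $\mu$. Let $n_k$ be the eigenvalue counting measure of $Y_k$, and $F_k(z)=1/\langle e_k,(z-Y_k)^{-1}e_k\rangle$. By Cramer's rule,
\begin{equation}\label{eq:cramer}
\int\log|z-x|\,d(n_k-n_{k-1})(x)=\log|F_k(z)| .
\end{equation}
For $y>0$ the kernel $\log|x-x'+iy|$ is symmetric, so telescoping gives
\[
\iint\log|x-x'+iy|\,dn_N(x)\,dn_N(x')=\sum_{k=1}^N\int\log|F_k(x+iy)|\,d(n_k+n_{k-1})(x).
\]
The integrands are uniformly bounded. Dividing by $N^2$ and using Lemma~\ref{lem:columns}, we obtain
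\begin{equation}\label{eq:energy}
\iint\log|x-x'+iy|\,d\mu(x)\,d\mu(x')=\int_0^1\!\!\int\log|F_{\mu_\alpha}(x+iy)|\,d\mu_\alpha(x)\,2\alpha\,d\alpha .
\end{equation}

We claim that every variable with law $\mu$ satisfies
\begin{equation}\label{eq:poisson}
\int\log|F_\mu(x+2iy)|\,d\mu(x)\ge\Theta(X).
\end{equation}
We may assume that $\log f_X\in L^1(\mu)$. Let $\omega_y$ be the Poisson kernel. By \eqref{eq:nev},
\[
|F_\mu(x+iy)|^2\,\pi(\omega_y*\mu)(x)=\im F_\mu(x+iy)=y+\pi(\omega_y*\sigma)(x).
\]
Since $\sigma\ge f_X\mu$, Jensen's inequality gives
\[
2\log|F_\mu(x+iy)|\,(\omega_y*\mu)(x)\ge\bigl(\omega_y*(\mu\log f_X)\bigr)(x).
\]
Now integrate over $x\in\R$. The function $\log|F_\mu(z+iy)|$ differs from $\log|z+iy|$ by a bounded harmonic function on the closed upper half-plane, so it is its own Poisson integral. This proves \eqref{eq:poisson}.

Apply \eqref{eq:poisson} to each $\mu_\alpha$ in \eqref{eq:energy}, with $y$ replaced by $2y$, and let $y\downarrow0$. Monotone convergence gives \eqref{eq:goal}.
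\end{proof}

\begin{remark}\label{rem:boolean}
The same computation recovers the Boolean entropy of \cite{Pan1}. Let $\mu$ be symmetric with compact support, and let $\rho$ be its image under $x\mapsto x^2$. Let $\mu^{[\alpha]}$ be the symmetric law whose image is the free compression $\rho_\alpha$. Summing \eqref{eq:cramer} for $\rho$ at $z=-t<0$ gives
\[
\int\log(x+t)\,d\rho(x)=-\int_0^1\log\Bigl(\int\frac{d\rho_\alpha(x)}{x+t}\Bigr)d\alpha .
\]
Letting $t\downarrow0$, we find $\Gamma(\mu)=\int_0^1\Gamma^*(\mu^{[\alpha]})\,d\alpha$. So both $\Sigma$ and $\Gamma$ are averages of $\Theta$.
\end{remark}

\subsection{Convex potentials}\label{sec:convex}

We first state the hypotheses of Theorem~\ref{thm:equality}(b) precisely. Equip tuples of Hermitian matrices with the norm $\|x\|_2^2=\sum_j\tr_N(x_j^2)$, and let $DV_N$ be the corresponding gradient. We assume that $V_N$ is $C^2$ and unitarily invariant, with Hessian between $c_-$ and $c_+$, where $0<c_-\le c_+$. We also assume that for all $R',\varepsilon>0$ there is a tuple $g$ of trace polynomials, that is, of polynomials whose coefficients are polynomials in normalized traces, with
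\[
\limsup_N\sup_{\|x\|_\infty\le R'}\|DV_N(x)-g(x)\|_2\le\varepsilon .
\]
Let $X^{(N)}$ have density proportional to $e^{-N^2V_N}$. By \cite[Theorems 4.1 and 7.1]{Jek20}, its moments converge in probability to those of a bounded tuple $X$. Moreover, $\mathbb P(\|X^{(N)}\|_\infty\ge R_0+\delta)\le de^{-c_-N\delta^2/2}$ for some $R_0$ and all $\delta>0$, and
\begin{equation}\label{eq:jekel}
\chi(X)=\chi^*(X)=\lim_N\Bigl(\frac{H(X^{(N)})}{N^2}+\frac d2\log N\Bigr).
\end{equation}
In particular, Lemma~\ref{lem:columns} applies with $R=R_0+1$. We now prove Theorem~\ref{thm:equality}(b).

\begin{proof}
By \eqref{eq:main} and \eqref{eq:jekel}, we need a lower bound in \eqref{eq:chain}. Let $p$ be the projection onto the first $k$ coordinates. Write the density of $Y_k$ as $e^{-U}$, and define its score $\Xi$ by $dU=k\sum_j\Tr(\Xi_j\,dY_{k,j})$. Then
\begin{equation}\label{eq:score}
\Xi=\frac Nk\,\E\bigl[p\,DV_N(X^{(N)})\,p\bigm|Y_k\bigr].
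\end{equation}
In the first three steps, $k=\lceil\alpha N\rceil$ for a fixed $\alpha\in(0,1)$.

\medskip
\noindent\textbf{Approximation of the score.}
We claim that for every $\varepsilon>0$ there is a self-adjoint $Q\in\Pol^d$ with
\begin{equation}\label{eq:approx}
\limsup_N\E\|\Xi-Q(Y_k)\|_2^2\le\varepsilon^2 ,
\end{equation}
where the norm is taken with respect to $\tr_k$. The argument adapts the method of \cite{Jek20} to corners.

Put $\Pi x=x-pxp$. Let $\mathsf G_0,\mathsf G_1,\dots$ be independent normalized GUE tuples, independent of $X^{(N)}$, and consider the Langevin chain
\[
w_0=0,\qquad w_{r+1}=w_r-t\,\Pi DV_N(Y_k+w_r)+\sqrt{2t}\,\Pi\mathsf G_r .
\]
For the norm $N\|\cdot\|_2$, the conditional law of $\Pi X^{(N)}$ given $Y_k$ has a potential with Hessian between $c_-$ and $c_+$, in dimension at most $dN^2$. Take $t<2/(c_-+c_+)$. By \cite[Theorem 1]{DK}, the conditional laws of $w_r$ and $\Pi X^{(N)}$ are at quadratic Wasserstein distance, for $\|\cdot\|_2$, at most
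\[
(1-c_-t)^r\,\E\bigl[\|\Pi X^{(N)}\|_2^2\bigm|Y_k\bigr]^{1/2}+2\frac{c_+}{c_-}\sqrt{td}.
\]
The map $DV_N$ is $c_+$-Lipschitz. Choosing $t$ small and then $r$ large, we may thus replace $X^{(N)}$ by $Y_k+w_r$ in \eqref{eq:score}, with an $L^2$ error that is arbitrarily small uniformly in $N$.

Call a sequence of random tuples \emph{approximable} if it can be approximated, in the $\limsup$ of the $L^2$-norms, by fixed polynomials in $Y_k,p,\mathsf G_0,\dots,\mathsf G_{r-1}$. This class is a vector space stable under $\Pi$. It is also stable under $DV_N$. Indeed, by the Lipschitz bound it suffices to consider a self-adjoint polynomial tuple. Its operator norm has bounded moments, and is at most some $R'$ outside an event of vanishing probability. On this ball $DV_N$ is close to a trace polynomial, whose traces converge to constants by asymptotic freeness. The exceptional event is negligible, because $DV_N$ grows at most linearly, uniformly in $N$.

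By induction, $DV_N(Y_k+w_r)$ is approximable. Finally, compress a polynomial in $Y_k,p,\mathsf G_0,\dots,\mathsf G_{r-1}$ by $p$ and integrate out the GUE matrices. By Wick's formula, the result is a trace polynomial in $Y_k$ whose coefficients are polynomials in $k/N$ and $1/N$. Replacing its traces by their limits and taking the self-adjoint part gives \eqref{eq:approx}.

\medskip
\noindent\textbf{Identification of the limit.}
Integration by parts gives $\E\tr_k(\Xi_jq(Y_k))=\E(\tr_k\otimes\tr_k)(\partial_jq(Y_k))$ for $q\in\Pol$. Passing to the limit with \eqref{eq:approx}, we see that $X_\alpha$ has a conjugate system $\xi$ with $\|\xi-Q(X_\alpha)\|_2\le\varepsilon$.

Write $f=f_{X_\alpha}$ and $\sigma=\sigma_{X_\alpha}$, and let $P=LQ$ be computed with the law of $X_\alpha$. By Proposition~\ref{prop:ident}, $\hta(f^{-1})=\|\xi\|_2^2<\infty$. By \eqref{eq:square}, \eqref{eq:lebesgue} and Lemma~\ref{lem:step},
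\[
\|Pf^{1/2}-f^{-1/2}\|_2^2+\sigma^s(P^*P)=\|\xi\|_2^2-2\re\hta(P)+\sigma(P^*P)\le\|\xi-Q(X_\alpha)\|_2^2\le\varepsilon^2 .
\]
Hence every positive $B\in M_d(\Cst)$ satisfies
\begin{equation}\label{eq:PBP}
\sigma(P^*BP)\le\bigl(\hta(f^{-1}B)^{1/2}+\varepsilon\|B\|^{1/2}\bigr)^2+\varepsilon^2\|B\| .
\end{equation}

\medskip
\noindent\textbf{Entropy of a column.}
Let $\zeta\in(\C^{k-1})^d$ consist of the first $k-1$ entries of the vectors $\Xi_je_k$. The gradient of $U$ in $a_k$ is $2k\zeta$. A density on $\R^D$ with Fisher information $I$ has entropy at least
\begin{equation}\label{eq:stam}
\frac D2\log\frac{2\pi eD}I\ge\frac D2\log2\pi e+\frac{D-I}2,
\end{equation}
by Stam's inequality \cite{Stam}. Let $B\in M_d(\Cst)$ be positive and invertible. Applying \eqref{eq:stam} to $\sqrt{2k}\,B(Y_{k-1})^{-1/2}a_k$, conditionally on $(Y_{k-1},b_k)$, gives
\begin{equation}\label{eq:lower}
u_N(k)\ge d\log\frac Nk+d+\frac1{k-1}\E\Tr\log B(Y_{k-1})-\frac k{k-1}\E\langle\zeta,B(Y_{k-1})\zeta\rangle .
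\end{equation}

By unitary invariance, $\sum_j\E\|(\Xi_j-Q_j(Y_k))e_k\|^2=\E\|\Xi-Q(Y_k)\|_2^2$. By \eqref{eq:step} with $\Omega=e_k$, the first $k-1$ entries of the vectors $Q_j(Y_k)e_k$ form $P_k(Y_{k-1})a_k$. Here $P_k$ is $LQ$ computed with the vector state, and its coefficients tend to those of $P$. Lemma~\ref{lem:columns} therefore gives
\[
\limsup_N\bigl(\E\langle\zeta,B(Y_{k-1})\zeta\rangle\bigr)^{1/2}\le\sigma(P^*BP)^{1/2}+\varepsilon\|B\|^{1/2}.
\]
Use \eqref{eq:PBP} and let $\varepsilon\to0$. Then \eqref{eq:lower} yields
\[
\liminf_Nu_N(k)\ge-d\log\alpha+d+\hta(\log B)-\hta(f^{-1}B).
\]
Take the supremum over $B$, using \eqref{eq:var1} for $g=f^{-1}$ and Kaplansky's theorem. We obtain
\begin{equation}\label{eq:liminf}
\liminf_Nu_N(\lceil\alpha N\rceil)\ge-d\log\alpha+\hta(\log f)=2\Theta(\alpha^{-1/2}X_\alpha).
\end{equation}

\medskip
\noindent\textbf{Summation.}
Inequality \eqref{eq:lower} holds for all $2\le k\le N$. Integration by parts gives $\E\|DV_N(X^{(N)})\|_2^2\le c_+d$. So \eqref{eq:score} and unitary invariance imply $\E\|\zeta\|^2\le(N/k)^2c_+d$. With $B=(k/N)^2$ in \eqref{eq:lower}, we get
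\[
u_N(k)\ge d\log(k/N)-2c_+d .
\]
Hence $\frac{k-1}Nu_N(k)$ is bounded below uniformly.

Given all the other entries of $X^{(N)}$, the density of $b_k$ has Fisher information at most $c_+Nd$. By \eqref{eq:stam}, $H(b_k\mid Y_{k-1})\ge\frac d2\log(2\pi e/(c_+N))$. Fatou's lemma in \eqref{eq:chain}, together with \eqref{eq:liminf} and \eqref{eq:jekel}, now gives $\chi(X)\ge\chis(X)$.
\end{proof}

\section{Separation from the Biane--Capitaine--Guionnet bound}\label{sec:example}

Let $Y$ and $X=s+Y$ be as in Theorem~\ref{thm:separation}. Say that the first $m$ indices have one type and the last $m$ have the other. Let $O(j)$ be the set of the $m$ indices whose type is opposite to that of $j$.

For a word $w$, call a pairing of its positions \emph{admissible} if it pairs equal letters and no two pairs of the same type cross. The moment $\tau(Y_w)$ counts the admissible pairings. Group these pairings according to the connected components of their crossing graphs, as in \cite{Lehner}. The moment--cumulant formula then shows that the free cumulant $\kappa(Y_w)$ counts the connected ones. In particular,
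\begin{equation}\label{eq:cum}
0\le\kappa(Y_w)\le\tau(Y_w).
\end{equation}
We now prove Theorem~\ref{thm:separation}.

\begin{proof}
\textbf{Upper bound for $\chis$.}
Fix $\alpha$ and set $Z=\alpha^{-1/2}X_\alpha$. By \eqref{eq:compress}, $\tau(Z_w)$ is a weighted count of admissible pairings. An isolated pair has weight $2$, and a component with $r\ge2$ pairs has weight $\alpha^{r-1}$. Odd moments vanish, and for $i,l\in O(j)$,
\begin{gather*}
\tau(Z_j^2)=2,\qquad\tau(Z_iZ_j)=0,\qquad\tau(Z_jZ_iZ_jZ_i)=\alpha,\qquad\tau(Z_iZ_j^2Z_i)=4,\\
\tau(Z_iZ_jZ_iZ_lZ_jZ_l)=\alpha^2+8\delta_{il}.
\end{gather*}
Consider the cubic polynomials
\[
Q_j=x_j-\frac1{\alpha m}\sum_{i\in O(j)}x_ix_jx_i ,
\]
which are designed to remove the contribution of $Y$. The moments above give
\[
\Var Q_j(Z)=2-2+1+\frac8{\alpha^2m},\qquad\sum_j\Var Q_j(Z)=d+\frac{16}{\alpha^2}.
\]
They also give $LQ=1-W$, where $W$ is the self-adjoint matrix with entries
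\[
W_{ji}=\frac1{\alpha m}\,\mathbf 1_{\{i\in O(j)\}}\,x_ix_j .
\]
It satisfies $\hta(W(Z))=0$ and $\hta(W(Z)^2)=8/\alpha^2$.

Take $B=(1-W)^2+1/d$. Since $\sigma_Z(1)=2d$, Lemma~\ref{lem:step} gives $\sigma_Z(B)=d+16\alpha^{-2}+2$. For all real $t$,
\[
\log\bigl((1-t)^2+1/d\bigr)\ge-2t-4(1+\log d)\,t^2 .
\]
Indeed, for $|t|\le1/2$ we have $\log(1-t)\ge-t-t^2$, and for $|t|>1/2$ the right side is at most $-\log d$. Hence $-\hta(\log B(Z))\le32(1+\log d)\alpha^{-2}$. By \eqref{eq:varTheta},
\[
2\Theta(Z)\le\frac{50+32\log d}{\alpha^2}.
\]
Proposition~\ref{prop:basic}(c) also gives $2\Theta(Z)\le d\log2\le d$. Use the latter bound for $\alpha\le d^{-1/2}$ and the former for $\alpha>d^{-1/2}$. For $d\ge128$, we obtain
\[
\chis(X)-\frac d2\log2\pi e\le\frac12+25\log d+16(\log d)^2\le22(\log d)^2 .
\]

\medskip
\noindent\textbf{Lower bound for $\chi$.}
The tuple $Y$ has uniformly bounded matrix approximants $Y^{(N)}$, given by tensor products of semicircular microstates padded with zeros. Let $\mathsf G$ be a GUE tuple. For large $R$, the tuple $Y^{(N)}+\mathsf G$ lies in $\mathrm{Mic}_R(X;l,\varepsilon,N)$ with probability tending to one. Also with probability tending to one, the GUE density at $\mathsf G$ is at most $(N/2\pi e)^{dN^2/2}e^{o(N^2)}$. Thus $\chi(X)\ge\frac d2\log2\pi e$.

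\medskip
\noindent\textbf{Lower bound for $\chi^*$.}
For $0<\gamma\le1$, put $y=\sqrt\gamma\,Y$ and $Z=s+y$. Let $E$ be the conditional expectation onto $W^*(Z)$. The conjugate system of $Z$ is $Es$ by \cite{V5}, and $s-Es=Ey-y$. So $\Phi^*(Z)=d-\|y-Ey\|_2^2$. The substitution $\gamma=1/(1+t)$ in \eqref{eq:chistar} gives
\begin{equation}\label{eq:mmse}
\chi^*(X)-\frac d2\log2\pi e=\frac12\int_0^1\|y-Ey\|_2^2\,\frac{d\gamma}\gamma .
\end{equation}

We use the estimate
\begin{equation}\label{eq:cumbound}
\|Ey\|_2^2\le\sum_{|w|\ge2}\kappa(y_w)^2 ,
\end{equation}
which is a form of the cumulant bound in \cite{OAI,Jek26}. We include its proof, assuming that the right side is finite. Let $U_v$ be the orthonormal Wick polynomials in $s$, indexed so that $\kappa(U_v,s_{u_1},\dots,s_{u_r})=\delta_{vu}$ for all words $u$. Set
\[
\zeta_j=\sum_{|v|\ge1}\kappa(y_j,y_v)\,U_v\in L^2(W^*(s)).
\]
Both $\zeta_j$ and $y_j$ are centered. Since $s$ and $y$ are free, $\kappa(\zeta_j,Z_v)=\kappa(y_j,y_v)=\kappa(y_j,Z_v)$ for every nonempty word $v$. The moment--cumulant formula gives $\tau(\zeta_jq(Z))=\tau(y_jq(Z))$ for all $q\in\Pol$. So $Ey_j=E\zeta_j$, and \eqref{eq:cumbound} follows.

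Write $c_i=\ell_i+\ell_i^*$, where the $\ell_i$ are isometries with orthogonal ranges. Then
\[
\Bigl\|\sum_{i=1}^mc_i\otimes c_i\Bigr\|\le2\Bigl\|\sum_{i=1}^mc_i^2\Bigr\|^{1/2}\le4\sqrt m .
\]
By \eqref{eq:cum},
\[
\sum_{|w|=r}\kappa(y_w)^2\le\gamma^r(\tau\otimes\tau)\Bigl[\Bigl(\sum_{j=1}^dY_j\otimes Y_j\Bigr)^r\Bigr]\le(8\gamma\sqrt m)^r .
\]
Let $\gamma\le\gamma_0=1/(16\sqrt m)$, and note that $\gamma_0\le1/128$. Then \eqref{eq:cumbound} gives $\|Ey\|_2^2\le64d\gamma^2\le d\gamma/2$. Since $\|y\|_2^2=d\gamma$, we have $\|y-Ey\|_2^2\ge d\gamma/2$. Restricting \eqref{eq:mmse} to $(0,\gamma_0]$, we conclude that
\[
\chi^*(X)-\frac d2\log2\pi e\ge\frac{d\gamma_0}4=\frac{\sqrt m}{32}\ge\frac{\sqrt d}{46}.
\]
Together with \eqref{eq:main}, these three bounds prove the theorem.
\end{proof}

\end{document}
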